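# Auctions with Public Budgets and Indivisible Items of Different Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of indivisible items can be sold, for all public budgets, by a deterministic mechanism that is individually rational, Pareto optimal, and incentive compatible, and makes no positive transfers. Valuations are additive, and an agent's value for an item is his private valuation times the item's quality. For $n$ agents such mechanisms exist if and only if the lexicographically largest packing of the items into $n-1$ bins has maximum total quality for all bin capacities. In particular they always exist for *two* agents, which corrects a two-agent impossibility argument of Dütting, Henzinger, and Starnberger. They exist for *every* number of agents if and only if the items give *exact change*: whenever a set of smaller items reaches the quality of an item, a subset matches that quality exactly. This second characterization also holds when positive transfers are allowed.

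## 1 Introduction

A basic question in Mechanism Design is which goods can be sold efficiently to agents with limited budgets. For identical items and public budgets, Dobzinski et al. [6] adapt the clinching auction of Ausubel [1] to obtain a deterministic mechanism that is individually rational, Pareto optimal, and incentive compatible.

Dütting et al. [7] study the simplest departure from identical items, in which the items differ by a publicly known quality. They give a deterministic mechanism for divisible items and a randomized mechanism for indivisible items. They also state that no deterministic mechanism exists for indivisible items, and argue this with two agents and two items of different quality.

The answer cannot depend only on whether the qualities differ. Two items of qualities 2 and 1 can be split between two agents as $3+0$, $2+1$, $1+2$, or $0+3$. These are also the splits of three identical items, so the auction of [6] applies. *We therefore ask for which qualities, and for how many agents, a deterministic mechanism exists.*

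**Model.** There are $n\ge2$ agents and $m$ indivisible items with qualities $\alpha=(\alpha_1,\dots,\alpha_m)$. Each agent has a private valuation per unit of quality and a public budget, and may receive several items. We consider individual rationality (IR), no positive transfers (NPT), Pareto optimality (PO), and incentive compatibility (IC). We call $\alpha$ *auctionable to $n$ agents* if for every vector of $n$ public budgets some deterministic mechanism has all four properties.

**Results.**

(a) For a **fixed number of agents**, $\alpha$ is auctionable to $n$ agents if and only if it is *$(n-1)$-greedy* (Theorem 2). This means that, for any $n-1$ bins of any capacities, maximizing the loads lexicographically also maximizes the total load. Every $\alpha$ is 1-greedy and hence auctionable to two agents. One ascending auction covers all positive cases.

(b) For **arbitrarily many agents**, the condition becomes *exact change*, which can be tested with $O(m^3)$ arithmetic operations. If it fails, then $\alpha$ is not auctionable to $m$ or more agents. For sufficiently many agents and suitable budgets there is then no deterministic IR, PO, and IC mechanism, even with positive transfers (Theorem 3).

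(c) For **generic qualities** and any $n\ge3$, $\alpha$ is auctionable if and only if each item has higher quality than all smaller items together. For **geometric qualities** $\alpha_j=\rho^j$ with $0<\rho<1$ and any $n\ge3$, it is auctionable if and only if $\rho+\dots+\rho^{m-1}\le1$ or $\rho+\dots+\rho^{\ell}=1$ for some $\ell$. Thus with four or more items the inverse golden ratio is auctionable, while all other ratios close to it are not. Finally, for every $n\ge2$ there are $n+1$ items that are auctionable to $n$ agents but not to $n+1$ (Corollary 1).

**Related Work.** Clinching auctions with public budgets have been extended to interest sets [8], sponsored search [5], and polymatroids [9, 10]. The most general deterministic result for indivisible goods that we know is that of Hirai and Sato [11] for integer polymatroids. In these deterministic auctions the goods are either divisible or traded in equal units. In our setting the feasible quality vectors usually do not form an integer polymatroid: with qualities 3 and 1 an agent can receive 0, 1, 3, or 4, but not 2. Mechanisms for indivisible items of different qualities were previously obtained by randomization [5, 7], in [7] by a reduction to [3].

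Impossibility results are known for private budgets [6], multi-dimensional valuations [7, 8], non-additive valuations [5, 9, 12], and certain convex environments [9]. The closest statement to ours is Theorem 3 of [7]. Its proof in the arXiv version claims an impossibility for two agents and two items, which our positive result contradicts. We locate the gap in Section 3. Read as the claim that no mechanism works for all instances, that theorem is true, and our Theorem 3 supplies a proof. We have not examined the proof in the journal version of [7].

**Overview.** Table 1 shows examples. A plus means auctionable and a minus means not auctionable. Entries marked $+$ follow from [6], and circled entries are from this paper.

*Table 1: Auctionability of Some Quality Vectors*

| qualities | $n=2$ | $n=3$ | $n\ge4$ |
|---|:-:|:-:|:-:|
| identical | $+$ | $+$ | $+$ |
| any two items | $\oplus$ | $\oplus$ | $\oplus$ |
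| $(9,3,1)$ | $\oplus$ | $\oplus$ | $\oplus$ |
| $(8,5,3,2,1)$ | $+$ | $\oplus$ | $\oplus$ |
| $(3,2,2,1)$ | $+$ | $\oplus$ | $\ominus$ |
| $(3,2,2)$ or $(4,3,2)$ | $\oplus$ | $\ominus$ | $\ominus$ |

**Techniques.**

(a) As in [1, 5, 6, 9], an agent clinches what the others cannot take. We let him clinch an amount of quality and choose the items only at the end. Agents may finish with unspent money, and a trade may have several buyers. To prove PO we write each agent's willingness to pay for a trade as an integral over the price clock, and bound the sum of the integrands at every price. Tracking the prices at which demands fall is related to the "dropping prices" of [10].

(b) For the negative result we use a rich agent with a low valuation, who receives whatever the others leave. By bidding more he makes a bundle too expensive for a competitor. The remaining items then fit the other budgets better, and he receives *less*. Effects of one agent's bid on another's remaining wealth also drive the multi-dimensional impossibility results of [2, 7]. Our main combinatorial step shows that every failure of the greedy property produces this situation, with no additional bins.

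(c) We remove NPT by replicating the agents. The auctioneer cannot subsidize all copies, so some choice of copies is almost unsubsidized.

## 2 Problem Statement

Let $N$ be a set of $n\ge2$ agents and $M$ a set of $m$ indivisible items with qualities $\alpha_j>0$. We write $\alpha(S)=\sum_{j\in S}\alpha_j$ and $A=\alpha(M)$. The elements of $\Gamma=\{\alpha(S):S\subseteq M\}$ are called *levels*. For a vector $y$ we write $y_U$ for its restriction to $U$, $y(U)$ for the sum of these entries, and $|y|$ for the sum of all entries.

A *packing* is a vector $y=(\alpha(Y_i))_i$, where the $Y_i$ are disjoint sets of items. We say that these bundles *realize* $y$. The indices are agents or bins. A packing is *complete* if $|y|=A$.

Agent $i$ has a private valuation $v_i\ge0$ and a public budget $b_i\ge0$. Ties among valuations and among qualities are allowed. An *outcome* is a packing $x$ together with payments $p\in\mathbb R^n$. Agent $i$'s utility is $v_ix_i-p_i$ if $p_i\le b_i$, and $-\infty$ otherwise. The auctioneer's utility is $\sum_ip_i$. When the budgets are respected, the utilities add up to the *welfare* $\sum_iv_ix_i$.

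A mechanism maps reported valuations to an outcome. All mechanisms in this paper are deterministic. The four properties are those of [7]:

(a) *IR:* the agents and the auctioneer always have non-negative utility.

(b) *NPT:* all payments are non-negative.

(c) *PO:* no other outcome is at least as good for all agents and the auctioneer, and better for one of them. The other outcome may have negative payments.

(d) *IC:* reporting the true valuation is a dominant strategy.

For capacities $d\in\mathbb R^k_{\ge0}$, let $g(d)$ be the largest total $|y|$ of a packing $y\le d$, and let $\operatorname{lex}(d)$ be the lexicographically largest packing $y\le d$. We call $\alpha$ **$k$-greedy** if
$$|\operatorname{lex}(d)|=g(d)\qquad\text{for all }d\in\mathbb R^k_{\ge0}.$$
By symmetry the same then holds for every order of the bins. Since capacities may be zero, it also holds for fewer bins. Every $\alpha$ is 1-greedy. The vector $(3,2,2)$ is not 2-greedy, because $\operatorname{lex}(4,2)=(4,0)$ while $(3,2)$ is a packing.

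## 3 A Fixed Number of Agents

In this section we first describe an auction that satisfies IR, NPT, and IC for all qualities. We show that it satisfies PO when $\alpha$ is $(n-1)$-greedy. Afterwards we show that in all other cases there are budgets for which no mechanism has the four properties.

**The Auction.** The auction maintains for each agent a *demand* $d_i\in\Gamma$, which is the largest total quality he still competes for, and a payment $P_i$. His *clinched quality* is
$$c_i=A-g(d_{-i}).$$
He is *active* if $c_i<d_i$. In that case $\beta_i=(b_i-P_i)/(d_i-c_i)$ is the highest unit price at which he can pay for the rest of his demand.

Initially $d_i=A$ and $P_i=0$, so that $c_i=0$. While some agent is active, the auction performs the following *step*.

1. Let the price $t$ be the minimum of $\min\{v_i,\beta_i\}$ over the active agents.
2. If some active agent has $v_i=t$, take the first such agent and set $d_i$ to $c_i$. This is an *exit*.
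3. Otherwise take the first active agent with $\beta_i=t$ and lower $d_i$ to the next smaller level. This is a *budget step*.
4. Recompute $c$. Add to each $P_j$ the increase in $c_j$ times $t$.

The outcome is $(x,p)=(d,P)$.

**Proposition 1.** *For all qualities and budgets the following hold.*

*(a) After any number of steps there is a complete packing $y\le d$, and every such packing satisfies $c\le y$.*

*(b) Demands never increase, while clinched qualities and prices never decrease. An inactive agent stays inactive and has $c_i=x_i$.*

*(c) The auction stops after at most $n|\Gamma|$ steps with a complete packing. It satisfies IR, NPT, and IC.*

**Pareto Optimality.** The greedy property enters through one inequality. It says that whatever a group of agents can take within their demands leaves enough quality for what the others have clinched.

**Lemma 1.** *Let $\alpha$ be $(n-1)$-greedy. After any number of steps, every packing $y$ and every $U\subseteq N$ with $y_U\le d_U$ satisfy $y(U)+c(N\setminus U)\le A$.*

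**Theorem 1.** *If $\alpha$ is $(n-1)$-greedy, then the auction for $n$ agents satisfies IR, NPT, PO, and IC for all public budgets.*

*Proof.* By Proposition 1 only PO remains. Let $(y,p')$ be an outcome in which nobody is worse off than in $(x,p)$. Then
$$p'_i-p_i\le\min\{b_i-p_i,\ v_i(y_i-x_i)\}\ \text{ for all }i,\qquad\sum_i(p'_i-p_i)\ge0.\tag{1}$$

For $s\ge0$ let $d(s)$ and $c(s)$ be the vectors after all steps with price at most $s$. These are right-continuous step functions of $s$. Every increase in $c_i$ is paid for at the current price, so
$$p_i=\int_0^\infty\bigl(x_i-c_i(s)\bigr)\,ds.\tag{2}$$
For $s\ge v_i$ agent $i$ is inactive, since otherwise the next step would have price at most $s$. Hence $c_i(s)=x_i$ for $s\ge v_i$.

Let $\tau_i$ be the smallest $s\ge0$ such that $s\ge v_i$ or $d_i(s)<y_i$. Define
$$z_i(s)=\begin{cases}y_i&\text{if }s<\tau_i,\\ c_i(s)&\text{if }s\ge\tau_i,\end{cases}\qquad w_i=\int_0^\infty\bigl(z_i(s)-x_i\bigr)\,ds.$$
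Lemma 1 with $U=\{i:s<\tau_i\}$ gives $|z(s)|\le A=|x|$ for all $s$. Therefore $\sum_iw_i\le0$.

We now compute $w_i$. If $\tau_i=v_i$, then $w_i=v_i(y_i-x_i)$. If $\tau_i<v_i$, then a step at price $\tau_i$ lowered $d_i$ below $y_i$. It was a budget step, and since $y_i$ is a level it started from $d_i=y_i$. Just before this step,
$$b_i=P_i+\tau_i(y_i-c_i)=\int_0^{\tau_i}\bigl(y_i-c_i(s)\bigr)\,ds.$$
Subtracting (2) gives $w_i=b_i-p_i$. In both cases (1) yields $p'_i-p_i\le w_i$.

*Case 1: $\tau_i=v_i$ for all $i$.* Then $\sum_iv_i(y_i-x_i)=\sum_iw_i\le0$. The welfare has not increased, so nobody is better off.

*Case 2: $\tau_i<v_i$ for some $i$.* Let $t$ be the smallest such $\tau_i$, and let $T=\{j:v_j>t\}$. Consider the moment before the first budget step at price $t$. Exits have priority, so all agents outside $T$ are inactive. By the choice of $t$, all agents in $T$ still have $d_j\ge y_j$. Lemma 1 gives
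$$y(T)+x(N\setminus T)\le A.$$
For $j\notin T$ we have $z_j(t)=x_j$. For $j\in T$, either $\tau_j>t$ and $z_j(t)=y_j$, or $\tau_j=t$ and $z_j(t)=c_j(t)\le d_j(t)<y_j$. The second alternative occurs at least once, so $|z(t)|<A$. The same holds on an interval to the right of $t$. Hence $\sum_i(p'_i-p_i)\le\sum_iw_i<0$, which contradicts (1). ∎

Theorem 1 applies to two agents and arbitrary qualities. The proof of Theorem 3 in [7] takes two agents and two items with $\alpha_1>\alpha_2$. It infers from PO that agent 1's payment for item 2 exceeds $b_1-(\alpha_1-\alpha_2)v_2$. This inference needs a valuation $v_1>v_2$ at which agent 1 receives item 2 and nothing else, and there need not be one.

**Qualities That Are Not Greedy.** We illustrate the obstruction with qualities $(3,2,2)$ and agents $0,1,2$. The budgets are $14$, $4.05$, and $2.04$, and the valuations are $r$, $1.06$, and $1.02$, where $r\in\{1,1.01\}$.

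Competition from agent 0 limits agent 1 to quality 4 and agent 2 to quality 2. IC and PO force agent 1's price for the two small items to be his externality $2.04+2r$. For $r=1$ he can pay this price. The large item is too expensive for agent 2 and goes to agent 0. For $r=1.01$ agent 1 cannot pay it and takes the large item instead, while agents 0 and 2 get one small item each. Thus agent 0 gets less by bidding more, which violates IC.

The next lemma finds the same pattern in every vector that is not greedy. In the example $D=(4,2)$, $I=\{1\}$, $K=\{2\}$, $\kappa=1$, and $\lambda=2$. Part (d) is what makes agent 1's price increase with $r$.

**Lemma 2.** *If $\alpha$ is not $k$-greedy, then there are $D\in\Gamma^k$, a partition of $\{1,\dots,k\}$ into $I$ and $K$ with $1\in I$, and numbers $0<\kappa<\lambda$ with the following properties.*

*(a) Every packing $y\le D$ with $y_I\ne D_I$ has $y(I)\le D(I)-\kappa$.*

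*(b) Some packing $y\le D$ has $y_1<D_1$, $y(I)=D(I)-\kappa$, and $y_K=D_K$.*

*(c) There are packings $y\le D$ with $y_I=D_I$, and the maximum of $y(K)$ among them is $D(K)-\lambda$.*

*(d) $D_1>\lambda$.*

We state the consequence in a form that tolerates small positive transfers, because Section 4 needs this. The *subsidy* of agent $i$ at a profile $v$ is $-p_i(0,v_{-i})$. It is non-negative under IR, and zero under IR and NPT.

**Proposition 2.** *If $\alpha$ is not $k$-greedy, then there are budgets $b_0,\dots,b_k$, a finite set $V\subset[0,2]^{k+1}$ of valuation profiles, and $\zeta>0$ with the following property. Take any IR, PO, and IC mechanism for agents $0,\dots,k$ with these budgets and any number of further agents with arbitrary budgets. Give the further agents valuation 0. Then at some profile in $V$ one of the agents $1,\dots,k$ has subsidy greater than $\zeta$.*

**Theorem 2.** *For every $n\ge2$, the vector $\alpha$ is auctionable to $n$ agents if and only if it is $(n-1)$-greedy.*

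*Proof.* Sufficiency is Theorem 1. For necessity apply Proposition 2 with $k=n-1$. Under IR and NPT all subsidies are zero, so no mechanism has the four properties for the budgets given there. ∎

## 4 Arbitrarily Many Agents

In this section we describe explicitly the qualities that are greedy for every number of bins. We use this to characterize the qualities that are auctionable to any number of agents, with or without NPT. We then settle some natural families.

**Exact Change.** We say that $\alpha$ gives *exact change* if the following holds for every item $j$. Every set $S$ of items of quality at most $\alpha_j$ with $\alpha(S)\ge\alpha_j$ has a subset of quality exactly $\alpha_j$.

Examples are identical items, any two items, and items each of which is larger than all smaller items together. Another is given by sizes that successively divide each other. For these sizes exact subsets are a standard tool, and Coffman et al. [4] showed that First Fit Decreasing is optimal. This algorithm takes the items by decreasing quality and puts each into the first bin where it fits, if there is one. Part (a) below uses the familiar exchange argument, and part (b) is a converse.

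**Proposition 3.**

*(a) If $\alpha$ gives exact change, then it is $k$-greedy for all $k$, and First Fit Decreasing computes $\operatorname{lex}(d)$.*

*(b) If $\alpha$ does not give exact change, then it is not $(m-1)$-greedy.*

*(c) Exact change can be tested with $O(m^3)$ arithmetic operations.*

Under exact change, each step of the auction therefore takes polynomially many operations. For integer qualities there are at most $n(A+1)$ steps.

**Mechanisms With and Without Positive Transfers.** Subsidies act like additional budget, so they could conceivably avoid the obstruction of Section 3. With many agents the auctioneer cannot finance them.

**Theorem 3.** *The following are equivalent.*

*(a) $\alpha$ gives exact change.*

*(b) $\alpha$ is auctionable to $n$ agents for every $n\ge2$.*

*(c) $\alpha$ is auctionable to $n$ agents for some $n\ge\max\{m,2\}$.*

*(d) For infinitely many $n$, every vector of $n$ public budgets admits a deterministic IR, PO, and IC mechanism.*

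*Proof.* Theorem 2 and Proposition 3 show that (a), (b), and (c) are equivalent. Clearly (b) implies (d).

Suppose that (a) fails. Then $\alpha$ is not $k$-greedy for $k=m-1$. Take the budgets, $V$, and $\zeta$ from Proposition 2, and an integer $C>2Ak|V|/\zeta$. For any $n\ge kC+1$, form a market with agent 0, with $C$ copies of each agent $i\in\{1,\dots,k\}$, and with further agents of budget 0. Suppose that it has an IR, PO, and IC mechanism.

Choose one copy of each $i$ independently and uniformly at random. Given $v\in V$, assign its valuations to agent 0 and the chosen copies, and valuation 0 to everybody else.

Fix $v\in V$, an index $i$, and the choices for the other indices. Whichever copy of $i$ is chosen, his subsidy is the amount he is paid at one and the same profile, namely the one in which all copies of $i$ report 0. At that profile the other agents pay at most $2A$ in total, by IR. The auctioneer's utility is non-negative, so these $C$ non-negative subsidies sum to at most $2A$. Hence the chosen copy has subsidy greater than $\zeta$ with probability at most $2A/(\zeta C)$.

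A union bound over the $k|V|$ pairs $(i,v)$ gives a choice of copies whose subsidies are at most $\zeta$ throughout $V$. This contradicts Proposition 2, so (d) fails. ∎

**Families of Qualities.** For generic and geometric qualities three agents already decide the question. In general the bound $m$ in Theorem 3(c) cannot be lowered.

**Corollary 1.**

*(a) Suppose that no quality is the sum of the qualities of two or more other items, and let $n\ge3$. Then $\alpha$ is auctionable to $n$ agents if and only if every item has higher quality than all strictly smaller items together.*

*(b) Let $\alpha_j=\rho^j$ for $1\le j\le m$, where $0<\rho<1$, and let $n\ge3$. Then $\alpha$ is auctionable to $n$ agents if and only if $\rho+\dots+\rho^{m-1}\le1$ or $\rho+\dots+\rho^\ell=1$ for some $\ell$.*

*(c) The vector $(3,2,2,1,\dots,1)$ with $m\ge3$ entries is auctionable to $n\ge2$ agents if and only if $n<m$.*

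## 5 Conclusion and Future Work

For indivisible items with single-dimensional additive valuations we determined when deterministic IR, NPT, PO, and IC mechanisms exist for all public budgets: (a) for $n$ agents the qualities must be $(n-1)$-greedy, and (b) for all numbers of agents they must give exact change. The second characterization does not depend on NPT. We do not know whether the first does.

Our negative results exhibit particular budgets, and a characterization for each given budget vector remains open. Also, our auction may visit exponentially many levels. It would be interesting to know whether its outcome can be computed in polynomial time under exact change.

## A Proof of Proposition 1

(a) If $y\le d$ is complete, then $c_i=A-g(d_{-i})\le A-|y_{-i}|=y_i$. Initially such a packing exists.

Consider a step that lowers $d_i$. Take a packing of total $g(d_{-i})$ within the other agents' demands and give the remaining items to $i$. This is a complete packing with $i$-th entry $c_i$. In particular $c_i$ is a level, so both kinds of step leave $d_i\ge c_i$. The packing therefore respects the new demands.

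(b) Demands only decrease, so clinched qualities only increase. Since $c\le d$ always holds, neither changes for an inactive agent.

Assume inductively that $P\le b$ before a step. Then its price $t$ is non-negative, and every agent satisfies
$$P_i+t(d_i-c_i)\le b_i.$$
The step does not increase the left side. So $P\le b$ continues to hold, and every agent who is still active has $\beta_i\ge t$ and $v_i\ge t$. Hence the next price is at least $t$.

(c) Each step lowers a demand by at least one level, which bounds the number of steps. At the end $c=d$, so $d$ is a complete packing by (a). An agent buys only in steps before which he is active, and hence at prices in $[0,v_i]$. Together with $P\le b$ this gives IR and NPT.

For IC, fix the other reports and consider the reference run in which agent $i$ reports $\infty$. The run with report $r$ makes the same steps until $i$ exits. He can exit only when the next price of the reference run is at least $r$. If he is active, he must exit when that price exceeds $r$.

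Thus he makes an initial segment of his purchases in the reference run. The segment contains all purchases at prices below $r$ and none at prices above $r$. The report $r=v_i$ secures every profitable purchase and no unprofitable one, so it is optimal. ∎

## B Proof of Lemma 1

The claim is trivial for $U=N$. Otherwise choose $\ell\notin U$ and order the other agents so that $U$ comes first. Realize $\operatorname{lex}(d_{-\ell})$ in this order and give the remaining items to $\ell$. Call the resulting complete packing $z$.

By the greedy property, $z_\ell=A-g(d_{-\ell})=c_\ell\le d_\ell$. Hence $z\le d$, and $c\le z$ by Proposition 1(a). Moreover $z_U=\operatorname{lex}(d_U)$, so $z(U)=g(d_U)\ge y(U)$. Therefore $y(U)+c(N\setminus U)\le|z|=A$. ∎

## C Proof of Lemma 2

Call a capacity vector $d$ *bad* if, for some order of the bins, the lexicographically largest packing has total less than $g(d)$. Rounding capacities down to levels does not change the set of packings. So we can choose a bad $D\in\Gamma^k$ with minimum $|D|$, and then no other $d\le D$ is bad.

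A packing $y\le D$ is *maximum* if $|y|=g(D)$. Bin $i$ is *full* if $y_i=D_i$. The vector $D$ is not a packing, as it is bad. Hence $\kappa=|D|-g(D)$ is positive. Let $I$ be the set of bins that are not full in at least one maximum packing, and let $K$ be the rest. Property (b) holds with any bin of $I$ in the role of bin 1. It thus suffices to prove (a) and (c), and to find $i\in I$ with $D_i>\lambda$.

*Property (c).* Let $z$ be a lexicographically largest packing, for some order, with $|z|<g(D)$. Suppose that $z_i<D_i$ for some $i\in I$, and take a maximum packing $y$ with $y_i<D_i$. Then the coordinatewise maximum of $y$ and $z$ is a smaller bad vector, which is impossible. So $z_I=D_I$, and we can define $\lambda$ by (c).

A packing that fills $I$ is not maximum, since otherwise it would fill $K$ too. Hence $\epsilon=\lambda-\kappa$ is positive.

*Property (a).* Let $y\le D$ be a packing with $y_i<D_i$ for some $i\in I$. Take a maximum packing $y'$ with $y'_i<D_i$, and let $d\ne D$ be the coordinatewise maximum of $y$ and $y'$. Let $z$ be the lexicographically largest packing under $d$ with $I$ first. Since $d$ is not bad, $|z|=g(d)=g(D)$, and so $z(I)=D(I)-\kappa$. Since $(d_I,0)$ is not bad, $z(I)=g(d_I)\ge y(I)$.

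*A consequence for $K$.* Every packing $y\le D$ satisfies
$$y_K\ne D_K\ \Longrightarrow\ |y|\le g(D)-\epsilon.\tag{3}$$
Indeed, the vector $(D_I,y_K)$ is then not bad. Its lexicographically largest packing with $I$ first fills $I$ and has total at least $|y|$. By (c) this total is at most $|D|-\lambda=g(D)-\epsilon$.

*Property (d).* Suppose that $D_i\le\kappa+\epsilon$ for all $i\in I$. Choose bundles $Y_1,\dots,Y_k$ that realize a maximum packing $y$, and bundles $(Z_i)_{i\in I}$ that realize $D_I$. Among all such choices, maximize the *overlap* $\sum_{i\in I}|Y_i\cap Z_i|$. Every item of a bundle $Z_i$ has quality at least $\kappa$, as we see by removing it and applying (a).

We use the following observation.

> (∗) There are no $i\in I$, $e\in Z_i\setminus Y_i$, and $T\subseteq Y_i\setminus Z_i$ with $\alpha(T)\le\alpha_e$ and $y_i-\alpha(T)+\alpha_e\le D_i$.

Otherwise we could move $e$ into $Y_i$ and put $T$ where $e$ was, either in another bin or among the unpacked items. This respects the capacities, does not lower the total, and increases the overlap. In particular, taking $T=Y_i$ shows that $Z_i=\{e\}$ implies $e\in Y_i$.

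Since $D$ is not a packing, there is an item $e\in Z_i\cap Y_j$ with $i\in I$ and $j\in K$. Removing $e$ from $Y_j$ and applying (3) gives $\alpha_e\ge\epsilon$. As $e\notin Y_i$, the bundle $Z_i$ has a second item. Now $D_i\le\kappa+\epsilon$ forces
$$Z_i=\{e,f\},\qquad\alpha_e=\epsilon,\qquad\alpha_f=\kappa.$$
Observation (∗) with $T=Y_i\setminus Z_i$ shows that $\alpha(Y_i\setminus Z_i)>\epsilon$. Hence $f\notin Y_i$. So $Y_i$ is disjoint from $Z_i$, and $\epsilon<y_i\le\epsilon+\kappa$.

Suppose that $Y_i$ were disjoint from all $Z_{i'}$. Replacing $Z_i$ by $Y_i$ would give a packing of $I$ with total greater than $D(I)-\kappa$. By (a) it would realize $D_I$, and the overlap would be larger. So there is an item $a\in Y_i\cap Z_{i'}$ with $i'\ne i$. As $a\notin Y_{i'}$, the bundle $Z_{i'}$ has a second item. Therefore $\kappa\le\alpha_a\le\epsilon$.

It follows that both $\{a\}$ and $R=Y_i\setminus\{a\}$ have quality at most $\epsilon$. By (∗) applied to $e$, neither has quality exactly $\epsilon$. Now put $e$ alone in bin $i$, put $a$ in place of $e$ in bin $j$, and leave $R$ unpacked. The capacities are respected and bin $j$ is no longer full. The total is $g(D)-\alpha(R)>g(D)-\epsilon$, which contradicts (3). ∎

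## D Proof of Proposition 2

We start with a consequence of PO that is a special case of the "no trade" condition of [7].

**Lemma 3.** *Let $(x,p)$ be IR and PO. Let $y$ be a packing with higher welfare than $x$ such that $v_iy_i\le b_i$ for all $i\ne1$. Then*
$$b_1<p_1+\sum_{i\ne1}v_i(x_i-y_i)<v_1y_1.$$

*Proof.* For $i\ne1$ let $p'_i=p_i+v_i(y_i-x_i)$. By IR, $p'_i\le v_iy_i\le b_i$. Let $p'_1$ be the middle expression in the claim. In $(y,p')$ the auctioneer and all agents $i\ne1$ keep their utilities. Since the welfare is higher, $v_1y_1-p'_1>v_1x_1-p_1\ge0$. This gives the second inequality. If $p'_1\le b_1$, then $(y,p')$ would be a Pareto improvement, which gives the first. ∎

**The Instance.** Take $D,I,K,\kappa,\lambda$ from Lemma 2. Let $\sigma$ be the smallest distance between two distinct levels. Choose $L$ with $(L-1)\kappa>2\lambda$, so that $L>3$. Then choose $\eta>0$ with $L\eta A<\sigma/2$. Put
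$$\bar v_i=1+L\eta\quad(i\in I),\qquad\bar v_i=1+2\eta\quad(i\in K).$$
Agent 0 has valuation $r\in\{1,1+\eta\}$. Agents $2,\dots,k$ have valuations $\bar v_i$. Agent 1 has a valuation $s\in[0,\bar v_1]$. All these numbers are below 2.

We identify a packing $y\le D$ for agents $1,\dots,k$ with the allocation that gives the remaining quality $A-|y|$ to agent 0. For a level $q\le D_1$ let
$$W_r(q)=\max\Bigl\{r(A-|y|)+\sum_{i=2}^k\bar v_iy_i\ :\ y\le D\text{ a packing with }y_1=q\Bigr\}.$$
At $s=\bar v_1$ the welfare of $y$ is
$$rA+(1+L\eta-r)\,y(I)+(1+2\eta-r)\,y(K).$$
The coefficient of $y(I)$ is at least $(L-1)\eta$, and that of $y(K)$ lies in $[\eta,2\eta]$. So Lemma 2 and the choice of $L$ give the following at $s=\bar v_1$, for both values of $r$.

- (W1) The welfare maximizers among all packings $y\le D$ are those with $y_I=D_I$ and $y(K)=D(K)-\lambda$. They give agent 0 quality $A-|D|+\lambda$.
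- (W2) The welfare maximizers among those with $y_1<D_1$ have $y(I)=D(I)-\kappa$ and $y_K=D_K$. They give agent 0 quality $A-|D|+\kappa$.

Let $\pi_r=W_r(0)-W_r(D_1)$. Raising $r$ from $1$ to $1+\eta$ raises $W_r(D_1)$ by exactly $\eta(A-|D|+\lambda)$, by (W1). It raises $W_r(0)$ by at least $\eta(A-|D|+D_1)$, because $y_1=0$ implies $|y|\le|D|-D_1$. By Lemma 2(d),
$$\pi_{1+\eta}-\pi_1\ge\eta(D_1-\lambda)>0.$$
Moreover $A-q\le W_r(q)\le(1+L\eta)(A-q)$, so $|\pi_r-D_1|<\sigma/2$.

The budgets are
$$b_0=2A,\qquad b_1=\tfrac12(\pi_1+\pi_{1+\eta}),\qquad b_i=\bar v_iD_i\quad(2\le i\le k).$$
They satisfy
$$b_i<D_i+\sigma/2\ \text{ for }1\le i\le k,\qquad\bar v_1q<b_1\ \text{ for all levels }q<D_1.\tag{4}$$
Choose $\zeta>0$ with $4\zeta<\min\{\sigma,\pi_{1+\eta}-\pi_1\}$. Choose a grid $0=s_0<\dots<s_R=\bar v_1$ with spacing at most $\zeta/A$. Let $V$ consist of the profiles with $r\in\{1,1+\eta\}$ and $s$ on the grid.

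Suppose that an IR, PO, and IC mechanism gives agents $1,\dots,k$ subsidies of at most $\zeta$ throughout $V$. We derive a contradiction in four steps.

*Step 1: the allocation respects $D$.* At any profile with $v_0=r$ all items are allocated, since agent 0 would accept more for free. An agent with valuation below $r$ gets nothing, since agent 0 could afford to buy his bundle at its value to him. This applies in particular to the further agents.

Take a profile in $V$ and $1\le i\le k$. With any valuation $v'<r$, agent $i$ would get nothing, and by IC his utility would equal his subsidy. IC therefore gives $v'x_i-p_i\le\zeta$ for all $v'<r$. By (4),
$$x_i\le rx_i\le b_i+\zeta<D_i+\sigma.$$
Since $x_i$ and $D_i$ are levels, $x_i\le D_i$.

*Step 2: the allocation is optimal among those agent 1 can afford.* Take a profile in $V$ and let $q=x_1$. Lemma 3 applies to every packing $y\le D$ with higher welfare. Its first inequality excludes $y_1=q$, because $p_1\le b_1$. So the welfare of the agents other than 1 equals $W_r(q)$. The lemma and (4) also exclude $y_1<D_1$. Hence
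$$sq+W_r(q)\ge sq'+W_r(q')\qquad\text{for all levels }q'<D_1.\tag{5}$$

*Step 3: agent 1's payment.* We use a discrete form of Myerson's payment identity [13]. Fix $r$, and let $q_l$ and $p^l$ be agent 1's quality and payment at $s_l$. Then $q_0=0$ and $-\zeta\le p^0\le0$. IC gives
$$s_l(q_{l+1}-q_l)\le p^{l+1}-p^l\le s_{l+1}(q_{l+1}-q_l),$$
and in particular $q_l\le q_{l+1}$.

Let $\Delta_l=W_r(q_l)-W_r(q_{l+1})$. We have $\Delta_l\le s_{l+1}(q_{l+1}-q_l)$. This is trivial if $q_l=q_{l+1}$, and otherwise follows from (5) at $s_{l+1}$. If $q_{l+1}<D_1$, then (5) at $s_l$ also gives $\Delta_l\ge s_l(q_{l+1}-q_l)$. Summing over $l$ and using the spacing of the grid, we obtain
$$p^R\ge W_r(0)-W_r(q_R)-2\zeta,\tag{6}$$
$$p^R\le W_r(0)-W_r(q_R)+\zeta\qquad\text{if }q_R<D_1.\tag{7}$$

*Step 4: agent 0's quality decreases.* Let $s=\bar v_1$.

For $r=1+\eta$ we have $q_R<D_1$, since otherwise (6) gives $p^R\ge\pi_{1+\eta}-2\zeta>b_1$. By Step 2 and (W2), agent 0 receives $A-|D|+\kappa$.

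For $r=1$ suppose that $q_R<D_1$. Then a maximizer from (W1) has higher welfare, and Lemma 3 and (7) give
$$b_1<p^R+W_1(q_R)-W_1(D_1)\le\pi_1+\zeta<b_1.$$
So $q_R=D_1$. By Step 2 and (W1), agent 0 receives $A-|D|+\lambda$.

Since $\lambda>\kappa$, agent 0 receives less with the higher valuation. But IC makes every agent's quality non-decreasing in his valuation, as in Step 3. This is a contradiction. ∎

## E Proof of Proposition 3

(a) Exact change passes to subsets of the items. We show by induction on the number of items that First Fit Decreasing returns $\operatorname{lex}(d)$ and packs the total $g(d)$.

Let $j$ be a largest item. If it fits in no bin, we delete it. Otherwise let $i$ be the first bin with $d_i\ge\alpha_j$. Consider bundles that realize a packing $y\le d$ and have $j\notin Y_i$. If $y_i\ge\alpha_j$, choose $T\subseteq Y_i$ with $\alpha(T)=\alpha_j$. If $y_i<\alpha_j$, let $T=Y_i$. Exchange $T$ with $j$, which is unpacked or in a later bin.

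The capacities are still respected, and the packing has not decreased lexicographically or in total. So both optima are attained with $j$ in bin $i$. Put it there, reduce $d_i$ by $\alpha_j$, and apply the induction hypothesis.

(b) Take an item $j$ and a minimal set $S$ that violate exact change. Then $\alpha(S)>\alpha_j$, every proper subset of $S$ has quality below $\alpha_j$, and $|S|\ge2$. Choose $e\in S$ and let $R=M\setminus(S\cup\{j\})$. Create one bin for each item of $R$, with capacity equal to its quality. Append two bins of capacities $\alpha(S)$ and $\alpha_e$. There are at most $m-1$ bins.

The lexicographically largest packing fills all bins except possibly the last. We may assume that each item of $R$ lies in its own bin, because exchanging the item with the entire content of that bin changes no load. The items outside the first $|R|+1$ bins then form a subset of $S\cup\{j\}$ of quality $\alpha_j$. This subset must be $\{j\}$, which does not fit in the last bin. So the total is $\alpha(R)+\alpha(S)$.

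Putting $j$ and $e$ into the last two bins instead gives $\alpha(R)+\alpha_j+\alpha_e$. This is larger, since $\alpha(S\setminus\{e\})<\alpha_j$.

(c) Sort the items so that $\alpha_1\ge\dots\ge\alpha_m$, and process $j=m,\dots,1$. Suppose that items $j+1,\dots,m$ give exact change. Then items $j,\dots,m$ fail to do so if and only if, for some $l>j$, a subset of $\{j+1,\dots,l-1\}$ has quality strictly between $\alpha_j-\alpha_l$ and $\alpha_j$. Indeed, deleting the last item of a minimal violating set gives such a subset. Conversely, adding $l$ to such a subset gives a set of quality above $\alpha_j$ whose proper subsets all have quality below $\alpha_j$.

It therefore suffices to find the largest quality strictly below $\alpha_j$ among subsets of $\{j+1,\dots,l-1\}$. The exchange argument in (a) also applies to one bin with a strict capacity, so one greedy pass finds it. There are $O(m^2)$ pairs $(j,l)$. ∎

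## F Proof of Corollary 1

By Theorem 2 and Proposition 3, exact change implies auctionability for all $n$, and a vector that is not 2-greedy is not auctionable for any $n\ge3$. We use the following test.

**Lemma 4.** *Suppose that the items strictly smaller than item $j$ have total quality greater than $\alpha_j$, but no set of them has quality $\alpha_j$. Then $\alpha$ is not 2-greedy.*

*Proof.* Let $S$ be a minimal set of smaller items with $\alpha(S)>\alpha_j$, and let $e\in S$. Then $\alpha(S\setminus\{e\})<\alpha_j$. Use the capacities $(A-\alpha_j,\alpha_e)$. Filling the first bin leaves a set of quality $\alpha_j$. This set is a single item and does not fit in the second bin. The bundles $M\setminus S$ and $\{e\}$ also fit, and they have the larger total $A-\alpha(S\setminus\{e\})$. ∎

(a) If every item exceeds all smaller items together, then any set $S$ in the definition of exact change contains an item of quality $\alpha_j$. So exact change holds. Otherwise Lemma 4 applies.

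(b) If $\rho+\dots+\rho^{m-1}\le1$, then the items smaller than $j$ have total quality at most $\alpha_j$, and exact change holds.

Suppose next that $\rho+\dots+\rho^\ell=1$, so that $\ell\ge2$ and $\rho^\ell\le1-\rho$. We show by induction on $|S|$, for all $j$ at once, that every finite set $S$ of exponents at least $j$ with $\sum_{i\in S}\rho^i\ge\rho^j$ has a subset with sum $\rho^j$.

This is clear if $S$ contains $j$ or all of $j+1,\dots,j+\ell$. Otherwise let $j+a$, with $1\le a\le\ell$, be the first exponent after $j$ that is missing from $S$. Let $S'$ be the set of larger exponents in $S$. Then
$$\rho^{j+a}+\dots+\rho^{j+\ell}\ \le\ \sum_{i\in S'}\rho^i\ <\ \sum_{i>j+a}\rho^i\ =\ \rho^{j+a}+\frac{\rho^{j+a+\ell+1}}{1-\rho}\ \le\ \rho^{j+a}+\rho^{j+a+1}.$$
Hence $a=\ell$, and $|S'|<|S|$. By induction $S'$ has a subset with sum $\rho^{j+\ell}$. Adding $j+1,\dots,j+\ell-1$ gives the sum $\rho^j$.

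If neither condition holds, then some $\ell\le m-1$ satisfies $\rho+\dots+\rho^{\ell-1}<1<\rho+\dots+\rho^\ell$. The items smaller than item $m-\ell$ then exceed it in total, while every proper subset of them falls short. So Lemma 4 applies.

(c) The item of quality 3 and the two items of quality 2 violate exact change. So $\alpha$ is not auctionable to $n\ge m$ agents. Let $u=m-3$ be the number of unit items. It remains to show that $\alpha$ is $(u+1)$-greedy.

Suppose that $z=\operatorname{lex}(d)$ has $|z|<g(d)$ for $u+1$ integer capacities. Then $d$ is not a packing, so $|d|\ge|z|+2$. No load can be increased while all others are kept. In particular every realization of $z$ packs all unit items, because an unpacked one could be added to a bin that is not full. Fix a realization. It leaves some item unpacked.

*Case 1: an item of quality 2 is unpacked.* No bin holds two unit items, as they could be exchanged for it. So $u$ bins hold one unit item each. These bins are full, as otherwise the unit item could be replaced by the unpacked item. The remaining bin therefore has free capacity at least 2 and can take that item. This is a contradiction.

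*Case 2: only the item of quality 3 is unpacked.* Since $g(d)>A-3$, some bin $i$ has capacity at least 3. Its load is at least 3, as otherwise its content could be replaced by that item. No subset of its content has quality 3, since exchanging such a subset would free a unit item. So bin $i$ holds exactly the two items of quality 2. It is full, as otherwise one of them could be replaced by the item of quality 3.

Bin $i$ can also be filled with the item of quality 3 and a unit item from another bin, and this frees an item of quality 2 for that other bin. Hence no other bin holds two unit items, because this exchange would realize $z$ with a unit item unpacked. So each of the other $u$ bins holds one unit item. One of these bins is not full, and the same exchange raises its load by 1 while keeping all other loads. This is a contradiction. ∎
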